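\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\lea}{<^+}
\newcommand{\lel}{<^{\log}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A Greedy Proof of Epstein's Regression Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein proved that every finite sample of a function on the natural numbers is consistent with a total computable function whose Kolmogorov complexity is, up to a logarithmic term, at most the sum of the conditional complexities of the labels plus the information that the halting sequence has about the sample. We give a short proof that uses one greedy list, one expectation, and the coding theorem.
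\end{abstract}

\section{Introduction}
A learner sees finitely many labeled points $(x_i,y_i)$ and has to propose a function that explains them. Occam's razor recommends a proposal with a short description, and under suitable sampling assumptions such a proposal also predicts well \cite{BEHW89}. This raises the question of how short a description can be. For classification, where the labels are bits, Epstein \cite{Eps21} showed that $n$ labels can be fitted at a cost of about $n$ bits, plus the information that the halting sequence $\ch$ has about the sample. In regression the labels are arbitrary natural numbers, and he later proved that each one costs its complexity given its point. The notation is explained in Section~\ref{sec:conv}.

\medskip
\noindent\textbf{Theorem} (\cite{Eps23})\textbf{.} \textit{Let $S=\{(x_i,y_i)\}_{i=1}^n\subset\N\times\N$, with the $x_i$ distinct. Some total computable $f:\N\to\N$ satisfies $f(x_i)=y_i$ for all $i$ and $\K(f)\lel\sum_{i=1}^n\K(y_i|x_i)+\I(S;\ch)$.}
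\medskip

The proof in \cite{Eps23} makes the conditional complexities computable with a busy beaver time bound. It then takes a simple measure for which $S$ is typical, and builds a randomness test for that measure from a random family of functions. The measure is paid for by the lemma that bounds stochasticity by information about $\ch$ \cite{Lev16,Eps21}. The time bound is paid for with prefixes of Chaitin's $\Omega$, the chain rule, and conservation of information. The closest related results are the Epstein--Levin theorem on simple members of finite sets \cite{EL11,Lev16} and its analogue for computable random functions \cite{Eps22a}. The proofs of the Epstein--Levin theorem in \cite{Lev16,MSV12,Eps22b} also go through stochasticity.

The proof below needs no stochasticity, time bound, $\Omega$, chain rule, or conservation law. We give each sample $R$ the weight $2^{-\K(R)}$, and list a function whenever it fits new samples of total weight above $2^{-j}$. The list is short, so its members are simple. An expectation bounds the weight of the samples that are never fitted. Since $\ch$ can recognize those samples, it can compress them.

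Several ingredients come from earlier work. The random function is that of \cite{Eps23}, without the time bound. Covering most objects by a short list and compressing the exceptions is the plan of Epstein and Levin \cite{EL11,Lev16}. On-line covering was used to find objects of low complexity by Vereshchagin and Vit\'anyi \cite{VV10}, and comparing a greedy cover with a random choice is classical \cite{Lov75}. What is new, to our knowledge, is to run the cover directly on the weights $2^{-\K(R)}$ and let $\ch$ decide what is left over. This is the step that removes the tools listed above.

\section{Conventions}
\label{sec:conv}
Logarithms are binary and $\N=\{0,1,2,\dots\}$. We write $a\lea b$ for $a\le b+O(1)$, and $a\lel b$ for $a\le b+O(\log(|b|+2))$. Functions are identified with their graphs. A \emph{sample} is a finite partial function from $\N$ to $\N$, so a function $g$ is consistent with a sample $R$ exactly when $R\subseteq g$. (Data that give one point two labels are consistent with no function.)

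$\K(a|b)$ is conditional prefix complexity, $\K(a|\ch)$ is prefix complexity with the halting sequence as an oracle, and $\I(a;\ch)=\K(a)-\K(a|\ch)\ge -O(1)$. For a total computable $f$, $\K(f)$ is the least complexity of a program computing $f$. We have $\K(j)=O(\log(j+2))$ for $j\in\N$. The function $2^{-\K(a|b)}$ is lower semicomputable, meaning that it can be computably approximated from below, and it satisfies Kraft's inequality $\sum_a2^{-\K(a|b)}\le1$. The only other fact we use is the textbook coding theorem, relativized to $\ch$.

\begin{lmm}[{Coding theorem, \cite[Chapter 4]{LV08}}]
\label{lmm:code}
Let $p$ be a nonnegative function on finite objects that is lower semicomputable with oracle $\ch$ and has $\sum_ap(a)\le1$. Then $\K(a|\ch)\lea-\log p(a)$, with a constant that does not depend on $a$.
\end{lmm}

\section{Results}

\begin{lmm}
\label{lmm:list}
There is an algorithm that, given $j\in\N$, enumerates a list $L_j$ of fewer than $2^j$ samples with the following property. Let $V_j$ be the set of samples contained in no member of $L_j$. Then every partial function $g$ from $\N$ to $\N$, computable or not, satisfies
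\begin{equation}
\label{eq:light}
\sum_{R\in V_j,\;R\subseteq g}2^{-\K(R)}\le2^{-j}.
\end{equation}
\end{lmm}

\begin{proof}
Give each sample $R$ the weight $2^{-\K(R)}$, and call it \emph{covered} once it is a subset of a listed sample. Start with the empty list and repeat the following step.
\begin{quote}
Search for a sample $F$ whose uncovered subsets have total weight greater than $2^{-j}$, and append $F$ to the list.
\end{quote}
The weights are lower semicomputable and the inequality is strict. So a search over all $F$ in parallel succeeds if such an $F$ exists, and otherwise runs forever.

Each completed step covers new weight greater than $2^{-j}$, and the total weight is at most $1$. Hence fewer than $2^j$ steps are completed, and the next search runs forever. During that search the uncovered samples are those in $V_j$, so (\ref{eq:light}) holds for all finite $g$. It follows for any $g$ by restricting $g$ to $\{0,\dots,t\}$ and letting $t\to\infty$.
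\end{proof}

For a sample $R$, let $k(R)=\sum_{(x,y)\in R}\K(y|x)$.

\begin{thr}
\label{thr:main}
Let $S=\{(x_i,y_i)\}_{i=1}^n$ be a sample and let $r=\max\{0,\,k(S)+\I(S;\ch)\}$. Some total computable $f:\N\to\N$ satisfies $f(x_i)=y_i$ for all $i$ and $\K(f)\lea r+2\K(r)$. In particular,
\[
\K(f)\lel\sum_{i=1}^n\K(y_i|x_i)+\I(S;\ch).
\]
\end{thr}

\begin{proof}
Draw a random partial function $g$ by setting, independently for each $x$, $g(x)=y$ with probability $2^{-\K(y|x)}$, and leaving $g(x)$ undefined with the remaining probability. Kraft's inequality allows this. A sample $R$ is contained in $g$ with probability $2^{-k(R)}$, so taking the expectation of (\ref{eq:light}) gives, for every $j$,
\begin{equation}
\label{eq:mean}
\sum_{R\in V_j}2^{\,j-\K(R)-k(R)}\le1.
\end{equation}
Therefore the function
\[
p(R)=\sum_{j\,:\,R\in V_j}2^{-\K(j)}\,2^{\,j-\K(R)-k(R)}
\]
has $\sum_Rp(R)\le\sum_j2^{-\K(j)}\le1$. The relation $R\notin V_j$ is computably enumerable in $(R,j)$, so $\ch$ decides it, and $p$ is lower semicomputable with oracle $\ch$. By Lemma~\ref{lmm:code}, $\K(R|\ch)\lea\K(R)+k(R)-j+\K(j)$ whenever $R\in V_j$. That is, there is a constant $b$ such that
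\begin{equation}
\label{eq:info}
j-\K(j)\le k(R)+\I(R;\ch)+b\qquad\text{for all $j$ and all $R\in V_j$.}
\end{equation}

Now take $j=r+\K(r)+c$, where $c\in\N$. A shortest program for $r$ gives both $r$ and $\K(r)$, so $\K(j)\lea\K(r)+\K(c)$. Thus
\[
j-\K(j)\ge r+c-\K(c)-O(1)>r+b
\]
once $c$ is a large enough constant, independent of $S$. By (\ref{eq:info}), $S\notin V_j$, so $S\subseteq F$ for some $F\in L_j$.

Let $f$ agree with $F$ on the domain of $F$ and be $0$ elsewhere. Then $f$ is total, computable, and consistent with $S$. It is described by a shortest program for $j$ followed by the position of $F$ in $L_j$, written in exactly $j$ bits. Hence
\[
\K(f)\lea j+\K(j)\lea r+2\K(r).\qedhere
\]
\end{proof}

\begin{rmk}
The label probabilities $2^{-\K(y|x)}$ can be replaced by any nonnegative $q(y|x)$ that is lower semicomputable with oracle $\ch$ and has $\sum_yq(y|x)\le1$ for all $x$, as no other property of them was used. With $r$ rounded up and constants depending on $q$, the proof gives
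\[
\K(f)\lel-\sum_{i=1}^n\log q(y_i|x_i)+\I(S;\ch)
\]
whenever all the $q(y_i|x_i)$ are positive. The choice $q(0|x)=q(1|x)=1/2$ is the classification theorem of \cite{Eps21}. The choice $q(y|x)=2^{-\K(y|x,\ch)}$ shows that Theorem~\ref{thr:main} also holds with $\K(y_i|x_i,\ch)$ in place of $\K(y_i|x_i)$.
\end{rmk}

\begin{rmk}
The same argument proves the Epstein--Levin theorem: a finite nonempty set $D$ of strings has $\min_{a\in D}\K(a)\lel-\log\m(D)+\I(D;\ch)$, where $\m(D)=\sum_{a\in D}2^{-\K(a)}$. Give each such set $D$ the weight $2^{-\K(D)}$, and call it covered once it contains a listed string. List a string $a$ whenever the uncovered sets containing $a$ are found to have total weight greater than $2^{-j}$. Fewer than $2^j$ strings are listed, and in the end that total is at most $2^{-j}$ for every $a$. Multiplying by $2^{-\K(a)}$ and summing over $a$ gives (\ref{eq:mean}) with $k(D)=-\log\m(D)$. The rest of the proof, with $r$ rounded up, yields a listed $a\in D$ with $\K(a)\lea r+2\K(r)$.
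\end{rmk}

\end{document}
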